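# Proximal Steps from Gradients without Loss of Rate: A Sharp Threshold, and Point-SAGA with Two Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-SAGA calls the proximal operator of the sampled component, whereas the accelerated incremental method AIGD evaluates the gradient of that component twice. We ask how much of a proximal step two, or $J$, evaluations can deliver. We design a momentum scheme that keeps one vector between calls and answers each call to $\mathrm{prox}_{\gamma f}$ with $J$ gradients of the $L$-smooth convex function $f$. Its answers need not be accurate. Nevertheless, it exactly preserves every linear rate certified through cocoercivity, provided that the contraction factor per call is at least an explicit threshold $\rho_J$. Here $1/(1-\rho_J)$ is within $1$ of $(1+\gamma L)\sin^2(\pi/2J)$. The threshold is sharp for every $J$ and $\gamma L$: below it, we find the exact minimax rate of a model proximal problem, and this rate is strictly slower. As consequences, two gradients per sample give the rate $1-2/(n+\sqrt{n^2+n\kappa})$ for composite finite sums, and three gradients reproduce the tight rate of Douglas–Rachford splitting at every step size.

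## 1 Introduction

Variance reduced incremental methods such as SAGA [Defazio *et al.*, 2014] are standard tools for the composite problem

$$\min_{x\in\mathbb R^d}\;F(x):=\frac1n\sum_{i=1}^n f_i(x)+h(x),\tag{1}$$

where each $f_i$ is convex and $L$-smooth and $h$ is $\mu$-strongly convex. With $\kappa=L/\mu$, their accelerated variants need $\mathcal O((n+\sqrt{n\kappa})\log(1/\epsilon))$ oracle calls. RPDG [Lan and Zhou, 2018], Katyusha [Allen-Zhu, 2018] and SSNM [Zhou *et al.*, 2019] use component gradients, while point-SAGA [Defazio, 2016] uses component proximal operators. The lower bound of [Woodworth and Srebro, 2016] covers both oracles, so the remaining comparison concerns the contraction factors.

[Liu *et al.*, 2019] asked whether gradient information alone can improve these factors, and proposed AIGD. It evaluates the sampled gradient before the update and again after it. As in point-SAGA, the gradient at the new iterate is the one stored in the table. Later, [Zhou *et al.*, 2020] improved the constants for both oracles, and their proximal method remained the faster one.

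The usual way to remove a proximal oracle is an inner loop. The subproblem defining $\mathrm{prox}_{\gamma f}$ has condition number $S=1+\gamma L$, so an accelerated solver spends order $\sqrt S$ gradients to reduce its error by a constant factor. The outer analysis must then absorb the remaining error [Eckstein and Bertsekas, 1992; Pathak and Wainwright, 2020; Grudzień *et al.*, 2023]. For point-SAGA, $S\approx\sqrt{\kappa/n}$, and this overhead is unbounded. The alternative is to redesign the method, as RPDG does, which requires a new analysis and changes the constants.

**Contributions:** We study the following question: *How many gradient evaluations does it take to replace a proximal step, if the convergence rate must not change at all?*

- We give a $J$-gradient replacement for the proximal oracle. It leaves the outer method, its step sizes and its certified rate unchanged, down to a threshold $\rho_J(S)$ (Theorem 1).
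- Two gradients suffice for a point-SAGA method with general $h$ and unequal smoothness constants (Theorem 2). The rate improves on the one stated for AIGD in both of its regimes.
- Three gradients suffice for Douglas–Rachford and Peaceman–Rachford splitting, for every step size (Theorem 3).
- The threshold cannot be lowered, even if the whole method is redesigned. We determine the exact minimax rate below it for a model fixed-point problem (Theorem 4).

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{prox}_{\gamma f}(w)=\arg\min_x\{f(x)+\|x-w\|^2/(2\gamma)\}$.

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$.*

**Assumption 2.** *The function $h$ is closed, proper and $\mu$-strongly convex with $\mu>0$.*

Consider one convex $L$-smooth function $f$ and a step size $\gamma>0$. Put
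$$S=1+\gamma L,\qquad \Gamma=\gamma+1/L=S/L,\qquad q=\frac{S-1}{S+1}.$$
We use the inequality [Nesterov, 2004, Theorem 2.1.5]
$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac1{2L}\|\nabla f(y')-\nabla f(y)\|^2.\tag{2}$$

A *call* has an input $w$ and a *response* $b$. It returns $x=w-\gamma b$, and its *reflection* is $r=w-2\Gamma b$. The response is *exact* if $b=\nabla f(x)$, that is, if $x=\mathrm{prox}_{\gamma f}(w)$.

Fix any reference point $x^\star$, and let
$$b^\star=\nabla f(x^\star),\quad \phi^\star=x^\star-b^\star/L,\quad w^\star=\phi^\star+\Gamma b^\star,\quad r^\star=\phi^\star-\Gamma b^\star.$$
A hat denotes the difference from the corresponding reference value, for example $\hat b=b-b^\star$. Define
$$Q(x,b)=\langle\hat b,\hat x\rangle-\tfrac1L\|\hat b\|^2,$$
$$G(y)=f(y)-f(x^\star)-\langle b^\star,y-x^\star\rangle-\tfrac1{2L}\|\nabla f(y)-b^\star\|^2.$$
By (2) and smoothness, $0\le G(y)\le\frac L2\|y-x^\star\|^2$. Exact responses satisfy $Q(x,b)\ge0$, which is cocoercivity. Every response satisfies
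$$\|\hat r\|^2=\|\hat w\|^2-4\Gamma\,Q(x,b).\tag{3}$$
A subscript $i$ marks these quantities for $f_i$.

**Definition 1.** *Consider a method whose only randomness is a set $\Omega_k\subseteq\{1,\dots,n\}$ drawn at iteration $k$. Given the past, $\Omega_k$ contains $i$ with probability $p_i$. For each $i\in\Omega_k$, the method makes one call to $f_i$ with step size $\gamma_i$, obtaining $(x_{k,i},b_{k,i})$. It is* certified at rate $1-\varepsilon$ *if there are a function $V\ge0$ of its state, a reference point and constants $m_i\ge0$ such that, for arbitrary responses,*
$$\mathbb E\Big[V_k+\sum_{i\in\Omega_k}m_iQ_i(x_{k,i},b_{k,i})\,\Big|\,\text{past}\Big]\le(1-\varepsilon)V_{k-1}.\tag{4}$$

With exact responses, (4) gives $\mathbb E V_K\le(1-\varepsilon)^KV_0$. The definition describes Lyapunov proofs that use $f_i$ only through cocoercivity between the proximal point and the solution.

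| Algorithm | Oracle per iteration | General $h$ | $c$ |
|---|---|---|---|
| SSNM | 2 gradients | Yes | $1/\sqrt3$ |
| AIGD (as stated by its authors) | 2 gradients | Yes | $1/\sqrt3$ |
| point-SAGA | 1 proximal call | No | $1$ |
| BS-Point-SAGA [Zhou *et al.*, 2020] | 1 proximal call | No | $2$ |
| Algorithm 2 | 2 gradients | Yes | $2$ |

Table 1: Rates per iteration, written as $1-(c+o(1))/\sqrt{n\kappa}$ for $\kappa/n\to\infty$. No proof below relies on the first four rows.

## 3 Proximal Steps from Gradients

### 3.1 A Momentum Scheme on a Semicircle

For $t>0$ and angles $0\le\theta_0<\dots<\theta_J\le\pi/2$, put $A_j=t+\sin^2\theta_j$ and $\Delta_j=\theta_j-\theta_{j-1}$. We call the angles a *$t$-arc* if
$$A_j=S\sin^2\Delta_j,\qquad j=1,\dots,J.\tag{5}$$
For $t\le S-1$, this says that $\theta_{j-1}=\Theta_t(\theta_j)$, where
$$\Theta_t(\theta)=\theta-\arcsin\sqrt{(t+\sin^2\theta)/S}.$$

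The $J$-fold iterate $\Theta_t^J(\pi/2)$ is continuous in $t\in[0,S-1]$. It is positive at $t=0$ because $S>1$. It is nonpositive at $t=S-1$ because $\Theta_{S-1}(\pi/2)=0$. Let $t_J>0$ be its smallest zero, and define the **threshold**
$$\rho_J(S)=\frac{t_J}{1+t_J}.$$
The corresponding arc, from $0$ to $\pi/2$, is the *full arc*.

The points $P_j=(\sin^2\theta_j,\ \sin\theta_j\cos\theta_j)$ lie on a semicircle of diameter one. Our coefficients are the chords $(c_j,s_j)=P_j-P_{j-1}$. Given an input $w$, the updates are
$$A_jy_j=A_{j-1}\phi_{j-1}+c_j(w-2\Gamma u_{j-1})-2\Gamma s_jv_{j-1},\tag{6}$$
$$g_j=\nabla f(y_j),\quad \phi_j=y_j-g_j/L,\quad u_j=u_{j-1}+c_jg_j,\quad v_j=v_{j-1}+s_jg_j.\tag{7}$$

> **Algorithm 1** A $J$-gradient replacement for $\mathrm{prox}_{\gamma f}$
>
> **Initialize (once):** Store $\phi=x_0-\nabla f(x_0)/L$ and compute the full arc.
>
> **Input:** $w$.
>
> 1. Set $\phi_0=\phi$ and $u_0=v_0=0$.
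> 2. For $j=1,\dots,J$, apply (6) and (7).
> 3. Store $\phi=\phi_J$.
>
> **Output:** The response $b=u_J$.

**Remark 1.** *For $J=2$ the two chords are orthogonal, and the momentum terms cancel. With $\tau=1/S$, the scheme becomes*
$$y_j=\tau w+(1-\tau)\phi_{j-1}\quad(j=1,2),\qquad b=\frac{(1-\tau)g_1+g_2}{2-\tau}.$$

We apply this two-gradient scheme to Problem (1).

> **Algorithm 2** Point-SAGA with two gradients
>
> **Parameters:** $S_i=\sqrt{1+L_i/(n\mu)}$, $\ \Sigma=\sum_i(1+S_i)$, $\ p_i=\frac{1+S_i}{\Sigma}$, $\ \gamma_i=\frac1{n\mu(1+S_i)}$, $\ \eta=\frac1{\mu(\Sigma-2)}$.
>
> **Initialize:** $x_0\in\operatorname{dom}h$, $b_i=\nabla f_i(x_0)$, and one copy of Algorithm 1 with $J=2$ for each $(f_i,\gamma_i)$.
>
> For $k=1,\dots,K$:
>
> 1. Set $z=\mathrm{prox}_{\eta h}(x_{k-1}-\eta\bar b)$, where $\bar b=\frac1n\sum_jb_j$.
> 2. Draw $i$ with probability $p_i$, and set $w=z+\gamma_ib_i$.
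> 3. Replace $b_i$ by the response of copy $i$ to $w$.
> 4. Set $x_k=w-\gamma_ib_i$.
>
> **Output:** $x_K$.

These parameters satisfy $S_i=1+\gamma_iL_i$, in agreement with Section 2.

### 3.2 Comparison with Earlier Methods

- **One gradient.** [Lan and Zhou, 2018] showed that a gradient at an averaged point is a dual Bregman proximal step. For $J=1$, inequality (8) below is the weighted off-by-one constraint of [Lessard *et al.*, 2016] in other variables. We claim no novelty for that case.
- **Optimized momentum.** The potential $G$ comes from [Cyrus *et al.*, 2018] and is used by [Zhou *et al.*, 2020]. Rule (6) is related to the methods of [Kim and Fessler, 2016; Van Scoy *et al.*, 2018], which minimize one fixed function. Here the input may change arbitrarily between calls.
- **Point-SAGA.** The outer iteration of Algorithm 2 follows [Defazio, 2016] and its composite and importance-sampled relatives [Mishchenko and Richtárik, 2019; Condat *et al.*, 2025]. The doubling of the exponent with exact proximal calls is due to [Zhou *et al.*, 2020]. We obtain it from two gradients.
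- **Lower bounds.** Section 5 uses a resisting oracle [Nemirovski and Yudin, 1983] and a chain of the type built by [Drori and Taylor, 2022]. The periodic coefficients and the coupling to a contraction are the new ingredients.

### 3.3 Complexity Analysis

Suppose a certified method gains $\chi=\varepsilon/p_i<1$ per call to $f_i$. By Lemma 3 and Theorem 1, its rate is preserved once
$$J\ge\frac\pi2\sqrt{\frac{\chi S_i}{1-\chi}}.$$
For $\chi\le1/2$, a call therefore costs $\mathcal O(1+\sqrt{\chi S_i})$ gradients, compared with order $\sqrt{S_i}$ for an accurate inner loop.

For a linear model $f_i(x)=\ell_i(a_i^Tx)$, each $b_i$ is a multiple of $a_i$, and the stored vector matters only through $a_i^T\phi$. Algorithm 2 then stores two scalars per sample.

## 4 Convergence Analysis

We begin with three lemmas.

**Lemma 1.** *Let $\phi=y-\nabla f(y)/L$, $\phi'=y'-\nabla f(y')/L$ and $\hat g=\nabla f(y)-b^\star$. If $0\le A'\le A$, then*
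$$AG(y)-A'G(y')\le\langle\hat g,\ A\hat\phi-A'\hat\phi'\rangle.$$

*Proof.* Put $\hat g'=\nabla f(y')-b^\star$. By (2),
$$G(y)-G(y')\le\langle\hat g,y-y'\rangle-\tfrac1{2L}\big(\|\hat g-\hat g'\|^2+\|\hat g\|^2-\|\hat g'\|^2\big)=\langle\hat g,\hat\phi-\hat\phi'\rangle.$$
Taking $y'=x^\star$ gives $G(y)\le\langle\hat g,\hat\phi\rangle$. Add the two inequalities with weights $A'$ and $A-A'$. □

**Lemma 2.** *Run (6)–(7) on any $t$-arc, from any $u_0,v_0$ and from $\phi_0=y_0-\nabla f(y_0)/L$. Let $(\hat u_j,\hat v_j)=(u_j,v_j)-P_jb^\star$. Then*
$$\Psi_j=4\Gamma A_jG(y_j)+\|\hat w-2\Gamma\hat u_j\|^2+\|2\Gamma\hat v_j\|^2$$
*is nonincreasing in $j$.*

*Proof.* Since $|P_j|^2=\sin^2\theta_j$ and $|P_j-P_{j-1}|=\sin\Delta_j$, equation (5) gives
$$c_j-2\langle P_j-P_{j-1},P_{j-1}\rangle=c_j^2+s_j^2=A_j/S.$$
Also $A_j=A_{j-1}+c_j$. Substituting the reference values $\phi^\star$, $w^\star$ and $P_{j-1}b^\star$ in the right side of (6) therefore gives $A_j\phi^\star+\Gamma(A_j/S)b^\star=A_jx^\star$. Hence (6) also holds with hats.

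Put $D_j=c_j(\hat w-2\Gamma\hat u_{j-1})-2\Gamma s_j\hat v_{j-1}$. Then
$$A_j\hat\phi_j-A_{j-1}\hat\phi_{j-1}=D_j-\Gamma(c_j^2+s_j^2)\hat g_j.$$
By Lemma 1, the first term of $\Psi$ increases by at most
$$4\Gamma\langle\hat g_j,D_j\rangle-4\Gamma^2(c_j^2+s_j^2)\|\hat g_j\|^2.$$
Since $\hat u_j=\hat u_{j-1}+c_j\hat g_j$ and $\hat v_j=\hat v_{j-1}+s_j\hat g_j$, the sum of the other two terms decreases by exactly this amount. □

**Lemma 3** (Values of the threshold)**.** *For every $S>1$ and $J\ge1$,*
$$S\sin^2\frac{\pi}{2J}\le\frac1{1-\rho_J}\le1+S\sin^2\frac\pi{2J}.$$
*Moreover, $\rho_1=1-1/S$, $\rho_2=(1-1/S)^2$, and*
$$\rho_3\le q^2<\rho_2<q<\rho_1.$$

*Proof.* On the full arc, $t_J\le S\sin^2\Delta_j\le1+t_J=1/(1-\rho_J)$ for all $j$. The average of the $\Delta_j$ is $\pi/(2J)$, which proves the first claim.

Put $\tau=1/S$ and $\xi_1=\sqrt{(1+t)/S}$. Starting at $\pi/2$, the first two decrements of $\Theta_t$ have sines $\xi_1$ and $\xi_2=\xi_1\sqrt{1-\tau}$. For $J=1$ we need $\xi_1=1$, and for $J=2$ we need $\xi_1^2+\xi_2^2=1$. These equations give $\rho_1$ and $\rho_2$, and the strict inequalities follow directly.

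For $J=3$, take $t=(S-1)^2/(4S)$, so that $t/(1+t)=q^2$ and $\xi_1=(1+\tau)/2$. With $\xi_3=\sqrt{1-\tau}/2$,
$$\xi_1^2+\xi_2^2+\xi_3^2+2\xi_1\xi_2\xi_3=1+\tfrac14\tau(1-\tau)(3+2\tau)\ge1.$$
Thus $\theta=\Theta_t^2(\pi/2)$ satisfies
$$\sin\theta=\sqrt{(1-\xi_1^2)(1-\xi_2^2)}-\xi_1\xi_2\le\xi_3.$$
If $\theta\le0$, then $\Theta_t(\theta)\le0$. Otherwise $\sin^2\theta\le\xi_3^2=t/(S-1)$, so $(t+\sin^2\theta)/S\ge\sin^2\theta$, and again $\Theta_t(\theta)\le0$. By continuity, $t_3\le t$. □

**Theorem 1.** *Let $G^-$ and $G^+$ be the values of $G$ at the latest query point before and after a call to Algorithm 1. For every input and every reference point,*
$$Q(x,b)\ge\frac{G^+-\rho_JG^-}{1-\rho_J}.\tag{8}$$
*Suppose a method is certified at rate $1-\varepsilon$, and its calls are answered by one copy of Algorithm 1 per component. If $p_i(1-\rho_J(S_i))\ge\varepsilon$ for all $i$, then*
$$\mathbb E V_K\le(1-\varepsilon)^K\Big(V_0+\sum_{i=1}^n\frac{m_iG_i(x_0)}{1-\rho_J(S_i)}\Big).\tag{9}$$

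**Remark 2.** *An individual response may be far from exact, and $Q$ may be negative. Inequality (8) charges each violation to a potential that decays. The replacement affects only the initial constant.*

*Proof of Theorem 1.* On the full arc, $P_0=(0,0)$ and $P_J=(1,0)$. Thus $\Psi_0=4\Gamma t_JG^-+\|\hat w\|^2$, and (3) gives
$$\Psi_J\ge4\Gamma(1+t_J)G^++\|\hat w\|^2-4\Gamma Q(x,b).$$
Lemma 2 now yields (8). Equivalently, $(G^+-G^-)/(1-\rho_J)\le Q-G^-$.

Let $G_{k,i}$ be the potential of copy $i$ after iteration $k$, and put $\Phi_k=V_k+\sum_im_iG_{k,i}/(1-\rho_J(S_i))$. Copies outside $\Omega_k$ do not change. By (4),
$$\mathbb E[\Phi_k\mid\text{past}]\le(1-\varepsilon)V_{k-1}+\sum_im_i\Big(\frac1{1-\rho_J(S_i)}-p_i\Big)G_{k-1,i}\le(1-\varepsilon)\Phi_{k-1}.$$
Iterate, and use $V_K\le\Phi_K$. □

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $x^\star$ solve Problem (1). Algorithm 2 satisfies*
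$$\frac\mu2\,\mathbb E\|x_K-x^\star\|^2\le\Big(1-\frac{2}{\sum_i\big(1+\sqrt{1+L_i/(n\mu)}\big)}\Big)^K\big[F(x_0)-F(x^\star)\big].$$

**Remark 3.** *If $L_i=L$, the sampling is uniform and the rate is $1-2/(n+\sqrt{n^2+n\kappa})$. For $n\ge3\kappa/4$ this is at most $1-0.79/n$, compared with $1-0.75/n$ stated for AIGD. As $\kappa/n\to\infty$, the exponent is $2\sqrt3$ times that of AIGD, with the same number of gradients. We do not claim optimality per gradient evaluation.*

The proof uses the following identity, which holds because $\gamma_i^2+2\gamma_i/L_i=1/(n\mu L_i)$.

**Property 1.** *For all $x$ and $b$, with $\hat b=b-\nabla f_i(x^\star)$,*
$$\|\hat x+\gamma_i\hat b\|^2=\|\hat x\|^2+\frac{\|\hat b\|^2}{n\mu L_i}+2\gamma_iQ_i(x,b).$$

*Proof of Theorem 2.* Put $\varepsilon=2/\Sigma$, $B=\sum_i\|\hat b_i\|^2/(n\mu L_i)$ and $V=\|\hat x\|^2+B$. Consider one iteration, with $B$ and $\zeta=\frac1n\sum_i\hat b_i$ evaluated before it. For any response $b_i^+$, we have $x_k+\gamma_ib_i^+=z+\gamma_ib_i$. Applying Property 1 to both sides gives
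$$V_k+2\gamma_iQ_i(x_k,b_i^+)=\|\hat z\|^2+B+2\gamma_iQ_i(z,b_i).$$
We have $2p_i\gamma_i=\varepsilon/(n\mu)$ and $\varepsilon=2\eta\mu(1-\varepsilon)$. The expectation of the right side is therefore
$$\|\hat z\|^2+(1-\varepsilon)B+\frac\varepsilon\mu\langle\zeta,\hat z\rangle=(1-\varepsilon)\big[B+\|\hat z\|^2+2\eta\langle\zeta+\mu\hat z,\hat z\rangle\big].$$

Now $(x_{k-1}-z)/\eta-\bar b\in\partial h(z)$ and $-\frac1n\sum_ib_i^\star\in\partial h(x^\star)$. Strong monotonicity of $\partial h$ gives
$$2\eta\langle\zeta+\mu\hat z,\hat z\rangle\le2\langle\hat x_{k-1}-\hat z,\hat z\rangle\le\|\hat x_{k-1}\|^2-\|\hat z\|^2.$$
This proves (4) with $m_i=2\gamma_i$.

By Lemma 3, $1-\rho_2(S_i)\ge2/(1+S_i)$. Hence $p_i(1-\rho_2(S_i))\ge\varepsilon$ and $m_i/(1-\rho_2(S_i))\le1/(n\mu)$. Theorem 1 applies. Since $G_i\ge0$, its initial constant is at most
$$\|\hat x_0\|^2+\frac2{n\mu}\sum_i\big[f_i(x_0)-f_i(x^\star)-\langle b_i^\star,\hat x_0\rangle\big]\le\frac2\mu\big[F(x_0)-F(x^\star)\big],$$
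where the last step uses the strong convexity of $h$. □

Next, let $x^\star$ minimize $f+\frac\mu2\|\cdot\|^2+h_0$, where $h_0$ is closed, proper and convex. For any step size $\eta>0$ and relaxation $\lambda>0$, Douglas–Rachford splitting is
$$x_k=\mathrm{prox}_{\gamma f}\Big(\frac{z_{k-1}}{1+\eta\mu}\Big),\qquad z_k=(1-\lambda)z_{k-1}+\lambda\,(2\,\mathrm{prox}_{\eta h_0}-I)(2x_k-z_{k-1}),$$
with $\gamma=\eta/(1+\eta\mu)$. Its fixed point is $z^\star=(1+\eta\mu)w^\star$. Put
$$\delta=\max\Big\{\frac{1-\eta\mu}{1+\eta\mu},\ \frac{\eta(L+\mu)-1}{\eta(L+\mu)+1}\Big\},\qquad \xi=|1-\lambda|+\lambda\delta.$$
With exact proximal steps, $\xi$ is the contraction factor of [Giselsson and Boyd, 2017].

**Theorem 3.** *Suppose $\xi<1$, and answer the calls to $\mathrm{prox}_{\gamma f}$ by Algorithm 1 with $J=3$. Then*
$$\|z_K-z^\star\|^2\le\xi^{2K}\big(\|z_0-z^\star\|^2+C\,G(x_0)\big),$$
*where $C$ depends only on $\eta,\lambda,\mu,L$.*

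*Proof.* Write $w=z_{k-1}/(1+\eta\mu)$ and $w^+=z_k/(1+\eta\mu)$. For any response,
$$2x_k-z_{k-1}=(1/S-\eta\mu)\,w+(1-1/S)\,r.$$
The absolute values of the two coefficients sum to $(1+\eta\mu)\delta$. Since $2\,\mathrm{prox}_{\eta h_0}-I$ is nonexpansive, $\|\hat w^+\|\le k_1\|\hat w\|+k_2\|\hat r\|$ for constants $k_1,k_2\ge0$ with $k_1+k_2=\xi$. By Cauchy–Schwarz and (3),
$$\|\hat w^+\|^2\le\xi\big(k_1\|\hat w\|^2+k_2\|\hat r\|^2\big)=\xi^2\|\hat w\|^2-4\Gamma\xi k_2Q.$$
This is a certificate at rate $\xi^2$ with $p_1=1$.

With $a=1/(1+\eta(L+\mu))$,
$$\xi\ge\delta=\max\{2aS-1,\,1-2a\}\ge\frac{(2aS-1)+S(1-2a)}{1+S}=q.$$
Thus $\xi^2\ge\rho_3$ by Lemma 3, and Theorem 1 applies. □

**Remark 4.** *FedSplit [Pathak and Wainwright, 2020] is the case $\lambda=1$ on a product space, with $h_0$ the indicator of the consensus subspace. For smooth strongly convex clients, three local gradients per round therefore give the rate of exact local solves, with no error floor.*

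## 5 Sharpness of the Threshold

Let $R(w)$ be the reflection of the exact response to $w$. By (3), $R$ is nonexpansive. Let $T$ be a $\sqrt\rho$-Lipschitz map with $0<\rho<1$, which represents the rest of a splitting method. Consider the problem
$$\text{find } w^\star \text{ such that } w^\star=T(R(w^\star)),\tag{10}$$
and put $x^\star=\mathrm{prox}_{\gamma f}(w^\star)$. One proximal call and one call to $T$ multiply the squared error by at most $\rho$.

A *$J$-gradient method* is any deterministic algorithm that works in rounds. Each round consists of at most $J$ evaluations of $(f,\nabla f)$, followed by one evaluation of $T$. Query points and memory are unrestricted. Let $\mathcal E_K$ be the infimum over such methods of the worst-case error $\|\bar w-w^\star\|^2$ of the output $\bar w$ after $K$ rounds. The worst case ranges over all dimensions and all $(f,T)$ with $\|w^\star\|^2+\|x^\star\|^2\le1$.

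**Theorem 4.** *There are constants $c,C>0$, depending only on $S,J,\rho$, such that the following hold for all $K\ge1$.*

1. *If $\rho\ge\rho_J(S)$, then $\mathcal E_K\le C\rho^K$.*
2. *If $\rho<\rho_J(S)$, put $t=\rho/(1-\rho)$. The minimum*
$$\bar\rho=\min\Big\{\frac{t+\sin^2\theta_0}{t+\sin^2\theta_J}\ :\ t\text{-arcs with }0<\theta_0,\ \theta_J<\frac\pi2\Big\}$$
*exists, satisfies $\rho<\bar\rho<1$, and $c\bar\rho^K\le\mathcal E_K\le C\bar\rho^K$.*

**Remark 5.** *Thus $J$ gradients can replace the proximal call in (10) without loss of rate if and only if $\rho\ge\rho_J$. At the other extreme, setting $t=0$ and letting $\theta_J\to0$ turns the ratio into $(1-S^{-1/2})^{2J}$. This is the optimal rate of [Drori and Taylor, 2022] for one fixed problem with condition number $S$.*

The lower bound rests on a trigonometric identity.

**Property 2.** *On a $t$-arc with $0<\theta_0$ and $\theta_J<\pi/2$, define*
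$$\nu_j=1-\frac{\sin2\theta_{j-1}}{\sin2\theta_j},\qquad \sigma_j=\frac{\sin2\theta_j}{\sin2\Delta_j},\qquad \beta_j=(1-\nu_j)\Big(1-\frac{\sigma_j}S\Big).$$
*Then $\nu_j<1$, $\nu_j\sigma_j<1$, $\frac t{1+t}<1-\frac{\sigma_j}S<1$, and*
$$A_{j-1}-\beta_jA_j=t\nu_j-\frac{(1-\nu_j\sigma_j)^2}{4\sigma_j}.\tag{11}$$

*Proof.* Let $Z=\sin\theta_j\sin\theta_{j-1}/\cos\Delta_j>0$. The addition formulas give
$$\nu_j\sigma_j=1-2Z,\qquad \sin^2\theta_j-\sigma_j\sin^2\Delta_j=Z,\qquad 1-\nu_j-\frac Z{\sigma_j}=\frac{\sin\theta_{j-1}\cos\Delta_j}{\sin\theta_j}.$$
By (5), the second identity says that $A_j(1-\sigma_j/S)=t+Z$. The stated inequalities follow. Finally,
$$\beta_jA_j+t\nu_j-\frac{Z^2}{\sigma_j}=t+Z\Big(1-\nu_j-\frac Z{\sigma_j}\Big)=t+\sin^2\theta_{j-1}.\qquad\square$$

*Proof of Theorem 4.* Replacing $(f,\gamma)$ by $(f/L,\gamma L)$, we may assume $L=1$ and $\Gamma=S$. The methods below start at the origin and spend their first round initializing $\phi$.

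**Case 1: $\rho\ge\rho_J$.** By (3), the iteration $w^+=T(r)$ satisfies $\|\hat w^+\|^2+4\rho SQ\le\rho\|\hat w\|^2$ for every response. Apply Theorem 1.

**Case 2: $\rho<\rho_J$.** Call a $t$-arc *interior* if $0<\theta_0$ and $\theta_J<\pi/2$. Its ratio $A_0/A_J$ lies in $(\rho,1)$. We show that every such ratio is an attainable rate, and that one of them is also a lower bound. That one must then be the minimum.

*Step 1: Every ratio is attainable.* Maintain estimates $(w,r)$ of $(w^\star,r^\star)$. In each round, run (6)–(7) from the stored $\phi$ and from $(u_0,v_0)=P_0(w-r)/(2S)$. Then set
$$w'=w-2S(u_J-v_J\tan\theta_J),\qquad r'=w-2S(u_J+v_J\cot\theta_J).$$
Expanding the squares in Lemma 2 gives
$$\Psi_0=4SA_0G(y_0)+\cos^2\theta_0\|\hat w\|^2+\sin^2\theta_0\|\hat r\|^2,$$
$$\Psi_J=4SA_JG(y_J)+\cos^2\theta_J\|\hat w'\|^2+\sin^2\theta_J\|\hat r'\|^2.$$
Start the next round from
$$w^+=\omega w'+(1-\omega)T(r'),\qquad r^+=r',\qquad \omega=\frac{A_0\cos^2\theta_J}{A_J\cos^2\theta_0}\in(0,1).$$
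By convexity, $\|\hat w^+\|^2\le\omega\|\hat w'\|^2+(1-\omega)\rho\|\hat r'\|^2$. Since $\rho\cos^2\theta_j+\sin^2\theta_j=(1-\rho)A_j$, we also have
$$\sin^2\theta_0+\rho(1-\omega)\cos^2\theta_0=(A_0/A_J)\sin^2\theta_J.$$
Hence $\Psi_0^+\le(A_0/A_J)\Psi_J\le(A_0/A_J)\Psi_0$. The initial potential is bounded because $b^\star=(w^\star-x^\star)/(S-1)$. Therefore $\mathcal E_K=\mathcal O((A_0/A_J)^K)$.

*Step 2: A balanced arc.* Since $t<t_J$, we have $\Theta_t^J(\pi/2)>0$, while $\Theta_t^J(0)<0$. Let $\theta_*$ be the largest zero of $\Theta_t^J$ in $(0,\pi/2)$. Every $\theta_J\in(\theta_*,\pi/2)$ generates an interior arc, and
$$\prod_{j=1}^J\beta_j=\frac{\sin2\theta_0}{\sin2\theta_J}\prod_{j=1}^J\Big(1-\frac{\sigma_j}S\Big).$$
The last product lies in $[\rho^J,1]$. So the left side tends to $0$ as $\theta_J\downarrow\theta_*$, and to $\infty$ as $\theta_J\uparrow\pi/2$. By continuity, some interior arc satisfies $\prod_j\beta_j=A_0/A_J$. Fix this arc, and denote the common value by $\tilde\rho$.

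*Step 3: The instance.* Let $N=(K+1)J+1$. Extend $\nu_l,\sigma_l,\beta_l$ with period $J$ to all $l<N$, and put $\nu_N=\sigma_N=1$. For $M_1>0$, define
$$M_{l+1}=\beta_lM_l,\qquad \alpha_l=\sqrt{\sigma_lM_l/S}.$$
For orthonormal vectors $e_1,\dots,e_N$, set
$$b^\star=\sum_l\nu_l\alpha_le_l,\qquad \phi^\star=-\sum_l\frac{M_l}{\alpha_l}e_l,\qquad a_l=\alpha_le_l+\sum_{i<l}\nu_i\alpha_ie_i,$$
$$\psi_l(p)=\max_{i\le l}\langle a_i,p-\phi^\star\rangle,\qquad f(y)=\min_p\big\{\psi_N(p)+\tfrac12\|y-p\|^2\big\}.$$
As a Moreau envelope, $f$ is convex and $1$-smooth, with $\nabla f(y)=y-\mathrm{prox}_{\psi_N}(y)$. Since $b^\star=a_N\in\partial\psi_N(\phi^\star)$, we have $\nabla f(x^\star)=b^\star$ at $x^\star=\phi^\star+b^\star$. Thus $R(w^\star)=r^\star$ for $w^\star=\phi^\star+Sb^\star$ and $r^\star=\phi^\star-Sb^\star$. Their coordinates satisfy
$$(w_l^\star)^2=SM_l\frac{(1-\nu_l\sigma_l)^2}{\sigma_l},\qquad (r_l^\star)^2-(w_l^\star)^2=4S\nu_lM_l.$$
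In particular, $w_N^\star=0$ and $w^\star_l\neq0$ for $l<N$.

Let a subscript $[k]$ denote projection onto the block $e_{(k-1)J+1},\dots,e_{kJ}$. Multiply (11) by $4SM_l$ and sum over a block. The left side telescopes to zero, because $A_0=\tilde\rho A_J$. Therefore
$$t\big(\|r^\star_{[k]}\|^2-\|w^\star_{[k]}\|^2\big)=\|w^\star_{[k]}\|^2,\qquad\text{that is,}\qquad \|w^\star_{[k]}\|^2=\rho\|r^\star_{[k]}\|^2.$$
It follows that the affine map
$$T(r)=w^\star_{[1]}+\sum_{k=2}^{K+1}\frac{\langle r^\star_{[k]},r\rangle}{\|r^\star_{[k]}\|^2}\,w^\star_{[k]}$$
is $\sqrt\rho$-Lipschitz and satisfies $T(r^\star)=w^\star$. So $w^\star$ solves (10).

Finally, $M_{l+J}=\tilde\rho M_l$ with $\tilde\rho<1$. We can therefore fix $M_1$, independently of $K$, so that $\|w^\star\|^2+\|x^\star\|^2\le1$.

*Step 4: The resisting oracle.* Take $d=2N+K+1$, and pad the method so that it makes exactly $J$ gradient queries per round. After its $l$-th gradient query $y$, choose $e_l$ orthogonal to the earlier $e_i$ and to every point submitted to either oracle so far. Answer with the value and gradient at $y$ of the Moreau envelope of $\psi_l$. This is possible because the numbers $\langle a_i,\phi^\star\rangle$ do not depend on the choice of the orthonormal vectors.

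In round $k$, answer the query to $T$ using only the blocks up to $k$. After round $K$, choose the remaining $e_l$ orthogonal to all queries and to the output $\bar w$.

The answers for $T$ are correct, since each query is orthogonal to all later blocks. For the $l$-th gradient query, let $p=\mathrm{prox}_{\psi_l}(y)$ and $p^{(i)}=\langle p,e_i\rangle$. Since $y-p$ is a convex combination of $a_1,\dots,a_l$, we have $p^{(l)}\ge-\alpha_l$ and $p^{(i)}=0$ for $i>l$. Using $M_{i+1}=(1-\nu_i)(M_i-\alpha_i^2)$, we obtain, for $l\le i<N$,
$$\langle a_{i+1}-a_i,\,p-\phi^\star\rangle=\alpha_{i+1}p^{(i+1)}-(1-\nu_i)\alpha_i\big(p^{(i)}+\alpha_i\big)\le0.$$
Hence $\psi_N(p)=\psi_l(p)$. Since $\psi_N\ge\psi_l$, the point $p$ is also $\mathrm{prox}_{\psi_N}(y)$, so the answer was $(f(y),\nabla f(y))$.

The output is orthogonal to block $K+1$, and thus
$$\|\bar w-w^\star\|^2\ge\|w^\star_{[K+1]}\|^2=\tilde\rho^K\|w^\star_{[1]}\|^2.$$
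Comparing with Step 1 as $K\to\infty$ shows that $\tilde\rho$ is the smallest ratio of any interior arc. Hence $\tilde\rho=\bar\rho$, and both bounds follow. □

## 6 Conclusions

The number of gradients needed to replace a proximal step depends on how fast the surrounding method converges, and $\rho_J$ describes this dependence exactly. Two evaluations of the sampled component, the budget of AIGD, are enough to reach the leading constant of the boosted point-SAGA method. Three are enough for Douglas–Rachford splitting.

The lower bound concerns deterministic methods for problem (10). It does not exclude fewer gradients on problems with additional structure. The transfer theorem assumes constant step sizes and a certificate of the form (4), and we report no experiments.
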